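# The Memory Cost of Minimizing Collateral Damage in Norm-Preserving Activation Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

COAST steers an activation in $\mathbb R^p$ to a prescribed alignment at fixed norm, while minimizing collateral damage measured by the second-moment matrix of the activations. To do so it stores a $p\times p$ matrix. We determine how far this memory can be reduced by any method, with no limit on computation.

Suppose that the steered activations define the matrix, start at a common alignment $a$, and are moved to $a+\delta$, with $|a|+|\delta|$ at most a constant below $1$. For large $p$ and $p\log(2/|\delta|)\lesssim B\le p^2$, the best $B$-bit method has worst-case damage $\Theta(\min\{p,\,p^2/(\delta^2B)\})$ times the optimum. If $|\delta|\ge p^{-1/2}$, coming within a factor of two takes $\Theta(p^2\log(2/|\delta|))$ bits. For fixed $|a|+|\delta|>1$, in contrast, $O(p)$ bits suffice. We also show that, on randomly rotated activations with fixed $\delta$, every $B$-bit method is matched within a factor $1+\varepsilon$ by rescaling plus an intervention of rank $O_{\delta,\varepsilon}(\sqrt B)$. This yields the exact memory exponent for a model with a power-law spectrum.

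## 1 Introduction

Activation steering is attractive partly because a steering method is small: ActAdd (Turner et al., 2023) stores one vector. Nguyen et al. (2026) formalized the side effects of steering as *collateral damage* and proposed COAST, which minimizes it under an alignment constraint and a norm constraint. COAST is much larger. It keeps a $p\times p$ matrix at every intervention location, about $10^9$ entries in total for their Llama-3.1-8B setting.

The size comes from combining anisotropy with norm preservation. With isotropic damage, the optimum is Slerp, which needs only the target direction. Without the norm constraint, the optimum moves every activation along one fixed vector. One might therefore hope that a few vectors, a sketch, or a small trained network could recover most of the benefit in general.

We show that this hope fails in the worst case, and we quantify the failure up to constants.

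- **A tight trade-off (Theorem 1).** For activations with a common starting alignment and moderate steering, we determine the best approximation ratio as a function of memory, dimension and steering strength. Rescaled ActAdd is optimal at small budgets, and a quantized low-rank sketch is optimal at larger ones.
- **A threshold (Lemma 1, Proposition 1).** Beyond an explicit steering strength, every rule suffers dimension-free damage, and linear memory is enough to be nearly optimal.
- **A reduction from bits to rank (Theorem 2).** For every activation law in random orientation, lower bounds for low-rank interventions transfer to arbitrary nonlinear methods.
- **Power-law spectra (Theorem 3).** For randomly rotated sign activations with eigenvalues proportional to $j^{-\beta}$, $1/2<\beta<1$, the optimal ratio is of order $(p^2/B)^{(2\beta-1)/(2-\beta)}$ for $p\le B\le p^2$. It is attained by storing many eigenvectors very coarsely.

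## 2 Related Work

**Norm-constrained and low-rank steering.** Slerp and Angular Steering (Vu & Nguyen, 2025) preserve the norm by rotating in a plane. LoReFT (Wu et al., 2024) edits a low-dimensional subspace. Aparin & Gaintseva (2026) find empirically that strict norm preservation can be costly. We use the objective of Nguyen et al. (2026) and compare with its global optimum, so we do not rely on their convergence analysis. We know of no earlier memory lower bound for this objective.

**Sketching quadratic forms.** Estimating a positive semidefinite form to constant relative accuracy takes nearly linear space for one fixed query, and quadratic space for all queries (Andoni et al., 2016). Neither bound settles our question, because a steering method only has to output a good point for a typical activation. The sketch in Proposition 1 is of a standard kind; compare Ghashami et al. (2016) and the entropy estimates of Hinrichs et al. (2017).

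**Memory lower bounds in optimization.** Dagan et al. (2019) and Marsden et al. (2022) show that finding vectors nearly orthogonal to a random matrix requires memory. Chen & Peng (2023) also require correlation with a query vector. Closest to Theorem 2 is the marked subspace game of Menart et al. (2026), in which the nearly orthogonal vectors available to a bounded-memory player lie near a low-dimensional subspace. Those games concern the null space of a specific random matrix. We treat an arbitrary law and spectrum, draw the query from the law that defines the matrix, and compare objective values within $1+\varepsilon$.

## 3 Memory-Limited Activation Steering

### 3.1 Steering with a memory budget

Fix a unit target direction $d\in\mathbb R^p$, $p\ge3$, and distinct $a,\alpha\in(-1,1)$. Put
$$\delta=\alpha-a,\qquad r=\sqrt{1-\alpha^2},\qquad \gamma=|a|+|\delta|=\max\{|\alpha|,|2a-\alpha|\}.$$
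Let $\mathcal P_a$ be the set of laws $\nu$ of unit vectors $h$ with $d^\top h=a$. The weighting matrix is $\Sigma=\mathbb E_\nu hh^\top$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to $1$. We write $\|y\|_\Sigma^2=y^\top\Sigma y$, and $P_W$ for the orthogonal projector onto $W$. Logarithms are in base $2$.

A *rule* is a measurable map $f$ from the unit sphere to
$$\mathcal M=\{x:\|x\|=1,\ d^\top x=\alpha\}.$$
Its expected collateral damage, and the optimum that COAST targets, are
$$D_\nu(f)=\mathbb E_\nu\|f(h)-h\|_\Sigma^2,\qquad D^*_\nu=\min_f D_\nu(f).$$

**Definition 1 (Memory budget).** A *$B$-bit method* is a set $\mathcal F$ of at most $2^B$ rules. Its damage is $D_\nu(\mathcal F)=\min_{f\in\mathcal F}D_\nu(f)$. The best worst-case ratio is
$$R(B)=\inf_{|\mathcal F|\le2^B}\ \sup_{\nu\in\mathcal P_a}\ \frac{D_\nu(\mathcal F)}{D^*_\nu}.$$

The method knows $d,a,\alpha$ for free, and it selects its rule with full knowledge of $\nu$. Any fixed architecture with outputs in $\mathcal M$ and $B$ bits of trainable parameters is covered.

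### 3.2 Unavoidable damage and two compact methods

**Lemma 1 (Damage floors).** *Let $\nu\in\mathcal P_a$, let $f$ be a rule, and let $N=\mathbb E\|f(h)-h\|^2$. Then $\delta^4\le N^2\le4pD_\nu(f)$. If $\gamma>1$, then also $D_\nu(f)\ge(\gamma^2-1)^2/16$.*

The proof is in Appendix A.1.

**Proposition 1 (Compact methods).** *There is an absolute constant $C$ for which the following hold.*

*(a) For $0<\varepsilon\le1$, a quantized sketch of $\Sigma$ gives ratio at most $(1+C\varepsilon\sqrt p/|\delta|)^2$. If $\gamma>1$, its ratio is also at most $(1+C\varepsilon/(\gamma^2-1))^2$. It uses at most $8p/\varepsilon^2$ bits if $\varepsilon\ge p^{-1/2}$, and at most $p^2\log(15/(\varepsilon\sqrt p))$ bits otherwise.*

*(b) If $|\delta|\le1$, adding one stored vector and projecting onto $\mathcal M$ gives ratio at most $289p/r^2$ with $p\log(5/\delta^2)$ bits.*

The proof is in Appendix A.2. We call the method in (b) *rescaled ActAdd*.

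For fixed $\gamma>1$, part (a) reaches any fixed ratio above $1$ with $O(p)$ bits. This regime includes erasing a feature with $|a|>1/2$ and reversing one with $|a|>1/3$.

## 4 Theoretical Analysis of the Memory–Damage Trade-off

Our main result shows that, for $\gamma<1$, no method beats the better of these two constructions by more than a constant factor in the ranges below.

**Theorem 1 (Tight memory–damage trade-off).** *Fix $\gamma_0<1$ and suppose $\gamma\le\gamma_0$. With $C$ and all implied constants depending only on $\gamma_0$, the following hold for $p\ge C$.*

*(i) If $Cp\log(2/|\delta|)\le B\le p^2$, then*
$$R(B)\asymp\min\Big\{p,\ \frac{p^2}{\delta^2B}\Big\}.$$

*(ii) If $|\delta|\ge p^{-1/2}$, then $\inf\{B:R(B)\le2\}\asymp p^2\log(2/|\delta|)$.*

The proof is in Appendix A.5.

**Remark 1 (Gentle steering is harder to approximate).** Within the range of (i), memory up to $p/\delta^2$ bits improves the worst-case ratio of rescaled ActAdd by only a constant factor. Even one bit per matrix entry leaves a factor of order $\min\{p,\delta^{-2}\}$.

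**From bits to rank.** For a subspace $W$, define
$$\ell_W(h)=\inf\{\|x-h\|_\Sigma: x\in\mathcal M\cap(W+\mathbb Rh)\},\qquad L_k(\nu)=\inf_{\dim W\le k}\mathbb E_\nu\,\ell_W(h)^2 .$$
Thus $L_k$ is the least damage of a *rank-$k$ intervention*, which rescales $h$ and adds an $h$-dependent vector from a fixed $k$-dimensional subspace.

Memory has no meaning for one known law, so we randomize the orientation. Let $Q$ be Haar distributed on the orthogonal maps fixing $d$, and put
$$\bar D_\nu(B)=\inf_{|\mathcal F|\le2^B}\mathbb E_Q\,D_{Q\nu}(\mathcal F).$$
Rotation by $Q$ preserves $\mathcal P_a$, $D^*_\nu$ and $L_k(\nu)$.

**Theorem 2 (Bounded memory implies low rank).** *For every $\nu\in\mathcal P_a$, $B\ge0$ and integer $1\le k\le p/8$,*
$$\sqrt{\bar D_\nu(B)}\ \ge\ \sqrt{L_{3k}(\nu)}-5\sqrt{\frac{\lambda_{k+1}(B+k)}{kp}}.$$
*Consequently,*
$$L_{3k}(\nu)\le\Big(1+\frac{10\sqrt{B+k}}{\delta^2k}\Big)^2\bar D_\nu(B).$$

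The proof is in Appendix A.4. For $B\ge1$, rank $O_{\delta,\varepsilon}(\sqrt B)$ therefore matches every $B$-bit method within $1+\varepsilon$, whatever the dimension or condition number. (If the required $k$ exceeds $p/8$, use full rank.)

**Power-law spectra.** Theorem 2 also gives sharp bounds away from the worst case. Let $e_1,\dots,e_{p-1}$ be an orthonormal basis of $d^\perp$. Let $\nu_\beta$ be the law of $\sum_j\pm\sqrt{\lambda_j}\,e_j$, with independent uniform signs and $\lambda_j\propto j^{-\beta}$.

**Theorem 3 (Exact exponent).** *Fix $\beta\in(1/2,1)$, $a=0$ and $0<|\alpha|<1$. With constants depending only on $\alpha$ and $\beta$, for large $p$ and $p\le B\le p^2$,*
$$D^*_{\nu_\beta}\asymp\frac1p,\qquad \bar D_{\nu_\beta}(B)\asymp\frac1p\Big(\frac{p^2}{B}\Big)^{\frac{2\beta-1}{2-\beta}}.$$
*Moreover, $L_k(\nu_\beta)\gtrsim p^{-1}(p/k)^{2\beta-1}$ for $1\le k\le p$.*

The proof is in Appendix A.6.

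**Remark 2 (Coarse eigenvectors beat truncation).** Spending $B$ bits on an intervention of rank $B/p$ leaves a ratio of order at least $(p^2/B)^{2\beta-1}$. The optimal method stores $k\asymp(B/p^\beta)^{1/(2-\beta)}$ eigenvectors, using order $(k/p)^{1-\beta}$ bits per coordinate.

## 5 Conclusions

For moderate steering, COAST's quadratic memory is necessary for a worst-case constant-factor guarantee, and Theorem 1 gives the price of using less. The results concern the quadratic damage objective under exact norm and alignment constraints. They do not measure downstream accuracy, and they leave the boundary $\gamma=1$ open. Our constants are too loose to give numerical limits for current models.

## Impact Statement

This work is theoretical. It may help practitioners judge what is lost when a steering method is compressed. Like other work on steering, it applies to harmful as well as beneficial target features.

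## A Technical Proofs

### A.1 Proof of Lemma 1 (Damage Floors)

Let $\Delta=f(h)-h$. Since $d^\top\Delta=\delta$, we have $N\ge\delta^2$. Almost surely $h$ lies in the range of $\Sigma$, so norm preservation gives
$$\|\Delta\|^2=-2h^\top\Delta\le2(h^\top\Sigma^+h)^{1/2}\|\Delta\|_\Sigma .$$
Since $\mathbb E\,h^\top\Sigma^+h\le p$, Cauchy–Schwarz gives $N^2\le4pD_\nu(f)$.

Let $\bar h$ and $\bar\Delta$ be the means. Then $\|\bar h+\bar\Delta\|\le1$. If $\gamma>1$, then $\|\bar h-\bar\Delta\|\ge|a-\delta|=\gamma$, so $-4\bar h^\top\bar\Delta\ge\gamma^2-1$. Finally, $\Sigma\succeq\bar h\bar h^\top$ implies $D_\nu(f)\ge(\bar h^\top\bar\Delta)^2$. ∎

### A.2 Proof of Proposition 1 (Compact Methods)

Let $\Delta^*$ be the displacement of an optimal rule, and let $N^*=\mathbb E\|\Delta^*\|^2$.

**(a)** Put $k=\min\{p,\lceil\varepsilon^{-2}\rceil\}$. Let the columns of $G\in\mathbb R^{p\times k}$ be the top $k$ eigenvectors of $\Sigma$, scaled by $\sqrt{\lambda_j}$. Then $\|G\|_F\le1$ and $0\preceq\Sigma-GG^\top\preceq\varepsilon^2I$.

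Round the entries of $G$ independently and without bias to adjacent multiples of $\omega=\varepsilon/\sqrt p$. A $p\times k$ matrix with independent centered entries bounded by $\omega$ has expected operator norm $O(\omega(\sqrt p+\sqrt k))$ (Vershynin, 2018, Theorem 4.4.5). Hence some rounding $\hat G$ satisfies, for an absolute $C_0$ and all $y$,
$$\big|\,\|\hat G^\top y\|-\|y\|_\Sigma\,\big|\le C_0\varepsilon\|y\|.$$

The integer matrix $\hat G/\omega$ has Frobenius norm at most $\sqrt p/\varepsilon+\sqrt{pk}$. A ball of radius $t\sqrt n$ in $\mathbb R^n$ has volume at most $(5t)^n$. Counting disjoint unit cubes shows that $\hat G$ takes at most $pk\log(10+5/(\varepsilon\sqrt k))$ bits. This gives both stated budgets.

The rule outputs a minimizer of $\|\hat G^\top(x-h)\|+C_0\varepsilon\|x-h\|$ over $x\in\mathcal M$. Its displacement satisfies
$$\|\Delta\|_\Sigma\le\|\Delta^*\|_\Sigma+2C_0\varepsilon\|\Delta^*\|.$$
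So the square root of its damage is at most $\sqrt{D^*_\nu}+2C_0\varepsilon\sqrt{N^*}$. Lemma 1 gives $N^*\le4pD^*_\nu/\delta^2$, which proves the first ratio. The second follows from $N^*\le4$ and the second floor in Lemma 1.

**(b)** The set $\{v:d^\top v=\delta,\ \|v\|\le2\}$ has a $\delta^2$-net of size at most $(5/\delta^2)^p$. Store a net point $v$ within $\delta^2$ of $\mathbb E\Delta^*$. Put $s=\sqrt{pD^*_\nu}$, so that $\delta^2\le N^*\le2s$. By Jensen's inequality,
$$\|v\|_\Sigma\le\sqrt{D_\nu^*}+\delta^2\le3s,\qquad \|v\|^2\le2N^*+2\delta^4\le8s .$$
The point $h+v$ has alignment $\alpha$. Its distance to $\mathcal M$ is
$$\big|\|P_{d^\perp}(h+v)\|-r\big|\le\big|2h^\top v+\|v\|^2\big|/r,$$
whose $L^2$ norm is at most $14s/r$. Since $\Sigma\preceq I$, the damage is at most $(3s+14s/r)^2\le289pD_\nu^*/r^2$. ∎

### A.3 Three Lemmas for the Lower Bounds

Fix $\Sigma$ and $1\le k\le p/8$. Let $v_*$ minimize $\|v\|_\Sigma^2$ over unit vectors in $d^\perp$, with value $\lambda_*$. Let $U$ be spanned by $d$, $v_*$ and the top $k$ eigenvectors of $\Sigma$.

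The first lemma says that, outside a small subspace, the output of a bounded-memory method behaves like a random direction. Its proof uses the standard conditioning of a Haar matrix on linear observations (see, e.g., Rangan et al., 2019).

**Lemma 2 (Transfer).** *Let $\nu'$ be any law on the unit sphere, and let $F=F(Q)$ be chosen measurably from a $B$-bit method. There are a random subspace $W\supseteq U$ with $\dim W\le3k$, and $h\sim\nu'$ independent of $(Q,W)$, with the following property. Put*
$$y=Q^\top F(Qh),\qquad V=W+\mathbb Rh,\qquad u=P_Vy,\qquad\zeta=y-u .$$
*Let $\Phi(V,h,u,\theta)\ge0$ be measurable. Suppose that, for all $(V,h,u)$, the average of $2^\Phi$ over unit vectors $\theta\in V^\perp$ is at most $2$. Then*
$$\mathbb E\,\Phi(V,h,u,\zeta/\|\zeta\|)\le B/k+1,$$
*where the integrand is taken to be $0$ if $\zeta=0$.*

*Proof.* Draw $h_1,\dots,h_k$ from $\nu'$, independently of each other and of $Q$. For a fixed rule $f$, define
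$$W_1=U,\qquad V_i=W_i+\mathbb Rh_i,\qquad y_i=Q^\top f(Qh_i),\qquad W_{i+1}=V_i+\mathbb Ry_i .$$
For $i\le k$ we have $\dim W_i\le k+2+2(k-1)=3k$. Let $\Phi_i^f$ be the value of $\Phi$ at step $i$.

Let $\mathcal G_i$ be generated by $h_1,\dots,h_k$ and the list
$$Q|_U,\ Qh_1,\ y_1,\ \dots,\ Qh_{i-1},\ y_{i-1},\ Qh_i .$$
Because $Qy_j=f(Qh_j)$, this information determines $V_i$ and $Q|_{V_i}$. Each observation applies $Q$ or $Q^\top$ to a vector determined by earlier ones. After such an observation, $Q$ remains uniform among the orthogonal maps consistent with everything observed.

Thus, given $\mathcal G_i$, the law of $Q$ is invariant under $Q\mapsto QO$ for every orthogonal $O$ fixing $V_i$ pointwise. It follows that $P_{V_i}y_i$ is determined, and that the rest of $y_i$, if nonzero, has uniform direction in $V_i^\perp$. Therefore $\mathbb E[2^{\Phi_i^f}\mid\mathcal G_i]\le2$. Since $\Phi_j^f$ is $\mathcal G_i$-measurable for $j<i$, we get $\mathbb E\,2^{\sum_i\Phi_i^f}\le2^k$.

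Summing over all rules gives $\mathbb E\,2^{\sum_i\Phi_i^{F}}\le2^{B+k}$. By Jensen's inequality, $\mathbb E\sum_i\Phi_i^F\le B+k$.

Choose $i$ uniformly and independently, and take $(W,h)=(W_i,h_i)$ for the rule $F$. For each $i$, the subspace $W_i$ depends only on $Q,h_1,\dots,h_{i-1}$. This gives the required independence. ∎

Let $\psi$ be the unit vector along $P_{V^\perp}\Sigma(u-h)$. Put $Z=(\psi^\top\zeta)^2/\|\zeta\|^2\in[0,1]$, with $Z=0$ if either vector vanishes.

The dimension $n$ of $V^\perp$ is at least $p/2$. The even moments of a coordinate of a uniform unit vector in $\mathbb R^n$ are at most those of $\mathcal N(0,1/n)$. Hence
$$\mathbb E_\theta\,2^{p(\psi^\top\theta)^2/6}\le\mathbb E_\theta\,e^{n(\psi^\top\theta)^2/4}\le\sqrt2,$$
and Lemma 2 gives
$$\mathbb EZ\le\frac{6(B+k)}{kp}.\tag{1}$$

The second lemma removes $\zeta$ from the output. It restores the norm along a flattest direction, as in the trust-region "hard case" of Moré & Sorensen (1983).

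**Lemma 3 (Projection).** *In the notation above,*
$$\ell_W(h)\le\|y-h\|_\Sigma+2\|\zeta\|\sqrt{\lambda_{k+1}Z}.$$

*Proof.* Since $d\in V$, we have $d^\top u=\alpha$ and $\zeta\perp d$. The function
$$q(x)=\|x-h\|_\Sigma^2+\lambda_*(1-\|x\|^2)$$
is affine on the line $u+\mathbb Rv_*$. As $\|u\|\le1$, the point $u$ is a convex combination of the points where this line meets $\mathcal M$. One of these points $x\in\mathcal M\cap V$ therefore satisfies
$$\|x-h\|_\Sigma^2\le q(u)=\|u-h\|_\Sigma^2+\lambda_*\|\zeta\|^2\le\|u-h\|_\Sigma^2+\|\zeta\|_\Sigma^2=:S^2 .$$

Every unit vector $w\in V^\perp$ has $\|w\|_\Sigma^2\le\lambda_{k+1}$. By Cauchy–Schwarz, $\|P_{V^\perp}\Sigma(u-h)\|\le\sqrt{\lambda_{k+1}}\,S$. With $t=\|\zeta\|\sqrt{\lambda_{k+1}Z}$, we obtain
$$\|y-h\|_\Sigma^2=S^2+2\zeta^\top\Sigma(u-h)\ge S^2-2St .$$
Hence $S\le\|y-h\|_\Sigma+2t$. ∎

The third lemma explains why low rank is costly. If $W$ sees little of the activation, then meeting the norm constraint forces a rescaling of everything that $W$ misses. Write $\operatorname{dist}_\Sigma(\xi,W)=\inf_{w\in W}\|\xi-w\|_\Sigma$.

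**Lemma 4 (Forced rescaling).** *Let $h=g+\xi$ be a unit vector with $d^\top h=a$ and $\xi\neq0$. Suppose $|g^\top w|\le2\|w\|_\Sigma$ for all $w$.*

*(a) If $h+\Delta\in\mathcal M$ and $\|\Delta\|_\Sigma\le\delta^2/8$, then $\|\Delta\|^2\le4|\xi^\top\Delta|$. In particular, $\|\Delta\|\le4\|\xi\|$.*

*(b) For any subspace $W$ with $g\in W$ and $\|P_W\xi\|\le|\delta|/8$,*
$$\ell_W(h)\ge\frac{\delta^2}8\min\Big\{1,\frac{\operatorname{dist}_\Sigma(\xi,W)}{\|\xi\|^2}\Big\}.$$

*Proof.* Part (a) follows from $\|\Delta\|^2/2=|h^\top\Delta|\le\delta^2/4+|\xi^\top\Delta|$ and $\|\Delta\|\ge|\delta|$.

For (b), take a feasible $\Delta=w+\tau\xi$ with $w\in W$. We may assume $\|\Delta\|_\Sigma\le\delta^2/8$. By (a),
$$\frac{\|\Delta\|^2}4\le|(P_W\xi)^\top\Delta|+|\tau|\,\|P_{W^\perp}\xi\|^2\le\frac{\|\Delta\|^2}8+|\tau|\,\|\xi\|^2 .$$
So $|\tau|\ge\delta^2/(8\|\xi\|^2)$. Now use $\|\Delta\|_\Sigma\ge|\tau|\operatorname{dist}_\Sigma(\xi,W)$. ∎

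### A.4 Proof of Theorem 2 (Bounded Memory Implies Low Rank)

Fix a $B$-bit method $\mathcal F$, and let $F(Q)$ be its best rule for $Q\nu$. Apply Lemma 2 with $\nu'=\nu$. The weighting matrix of $Q\nu$ is $Q\Sigma Q^\top$, so $\mathbb E\|y-h\|_\Sigma^2=\mathbb E_QD_{Q\nu}(\mathcal F)$. Since $h$ is independent of $W$, we have $\mathbb E\,\ell_W(h)^2\ge L_{3k}(\nu)$.

Take $L^2$ norms in Lemma 3, and use $\|\zeta\|\le1$, (1) and $2\sqrt6<5$. This proves the first inequality. The second follows from $\lambda_{k+1}\le1/k$ and $\bar D_\nu(B)\ge\delta^4/(4p)$. ∎

### A.5 Proof of Theorem 1 (Tight Memory–Damage Trade-off)

Constants in this subsection depend only on $\gamma_0$. The upper bound in (i) follows from Proposition 1(b), and from Proposition 1(a) with $\varepsilon^2=8p/B$. For the upper bound in (ii), take $\varepsilon=c|\delta|/\sqrt p$.

For the lower bounds, we prove that for large $p$ and all $B\ge p$,
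$$R(B)\ge c\min\Big\{p,\frac{p^2}{\delta^2B}\Big\}\,2^{-CB/p^2}.\tag{2}$$

**Step 1: the hard law.** The activations will have a cheap component, which can be deleted to make room for the steering vector, and an expensive component, which must be kept. Telling them apart is what requires memory.

For an integer $K\le p/3$ chosen later, take an orthogonal decomposition
$$\mathbb R^p=\operatorname{span}(d,e_1,e_2)\oplus H\oplus H',\qquad\dim H=K,\quad n'=\dim H'\ge p/2,$$
with $d,e_1,e_2$ orthonormal. Put
$$\eta=\frac{1-\gamma_0^2}2,\qquad b=\sqrt{|a\delta|+\eta},\qquad m=ad+be_1,\qquad v=\delta\Big(d-\frac abe_1\Big).$$
Then $m\perp v$, and
$$\|m\|^2+\|v\|^2=a^2+b^2+\delta^2+a^2\delta^2/b^2\le\gamma^2+\eta\le1-\eta .$$
So $\sigma^2:=1-\|m\|^2-\|v\|^2\in[\eta,1]$. Also $\|v\|^2=\delta^2\|m\|^2/b^2\le\delta^2/\eta$.

Let $z\in H$ and $z'\in H'$ be independent uniform unit vectors. With an independent uniform sign, define two laws in $\mathcal P_a$:
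$$\nu_1:\quad h=\underbrace{m\pm\sigma\sqrt{1-\delta^2}\,e_2}_{g}+\underbrace{\sigma\delta z+\|v\|z'}_{\xi},\qquad\qquad\nu_2:\quad h=m+\sigma z+\|v\|z'.$$
Put $\mu_0=\min\{1/K,\delta^2\}$ and $\rho=K\mu_0/2\le1/2$. The hard law is $\nu=(1-\rho)\nu_1+\rho\nu_2$. Its second moment is
$$\Sigma=mm^\top+(1-\rho)\sigma^2(1-\delta^2)e_2e_2^\top+\mu P_H+\frac{\|v\|^2}{n'}P_{H'},$$
where $\mu=\sigma^2(\rho+(1-\rho)\delta^2)/K$. Since $\delta^2/K\le\mu_0$ and $n'\ge K$, we have
$$\eta\mu_0/2\le\mu\le3\mu_0/2,\qquad\lambda_3\le C\mu_0.$$
Under $\nu_1$ we also have $\|\xi\|\le C|\delta|$ and $\mathbb E\xi\xi^\top\preceq\delta^2I/(\eta K)$. Cauchy–Schwarz gives $|g^\top w|\le\sqrt3\|w\|_\Sigma$ for all $w$, so Lemma 4 applies.

For $h$ in the support of $\nu$, the point $h+v-P_{H'}h$ lies in $\mathcal M$. Since $\Sigma v=0$,
$$D^*_\nu\le\|v\|^4/n'\le C\delta^4/p.\tag{3}$$

**Step 2: low rank fails.** Let $c_1=\eta/2048$ and $2\le k\le c_1K$. Fix a $B$-bit method $\mathcal F$, and let $F(Q)$ be its best rule for $Q\nu$. Apply Lemma 2 with $\nu'=\nu_1$ and the matrix $\Sigma$ above. Put $\Delta=y-h$, so that
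$$\mathbb E_QD_{Q\nu}(\mathcal F)\ge\tfrac12\,\mathbb E\|\Delta\|_\Sigma^2 .\tag{4}$$

The subspace $W'=W+\operatorname{span}(m,e_2)$ contains $g$, has dimension at most $4k$, and is independent of $h$. By Markov's inequality, each of the conditions
$$\|P_{W'}\xi\|\le|\delta|/8,\qquad\operatorname{dist}(z,P_HW')\ge1/2$$
fails with probability at most $1/8$. When both hold, $\operatorname{dist}_\Sigma(\xi,W')\ge\sqrt\mu\,\sigma|\delta|/2$. Apply Lemma 4(b) to $W'$, and use $\ell_W\ge\ell_{W'}$ and $\sqrt{\mu_0}\le|\delta|$. For some $c_2\in(0,1/8]$, the event
$$\mathcal A=\{\ell_W(h)\ge2c_2|\delta|\sqrt{\mu_0}\}$$
then has probability at least $3/4$.

Let $\mathcal S=\mathcal A\cap\{\|\Delta\|_\Sigma<c_2|\delta|\sqrt{\mu_0}\}$ be the event that the method nevertheless does well. On $\mathcal S$, Lemma 3 gives $\|\zeta\|\sqrt Z\ge c|\delta|$. Since $\zeta=P_{V^\perp}\Delta$, Lemma 4(a) gives $\|\zeta\|\le C|\delta|$. Hence, for some $c_3\in(0,1]$ independent of $k$ and $K$,
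$$Z\ge c_3\quad\text{and}\quad\|\zeta\|\ge c_3|\delta|\qquad\text{on }\mathcal S.\tag{5}$$

**Step 3: small budgets.** Take $k=\lceil48B/(c_3p)\rceil$ and $K=\lceil k/c_1\rceil$. Then $K\le C_4B/p$ for a constant $C_4$, so these choices are admissible when $B\le p^2/(3C_4)$.

For large $p$, (1) gives $\mathbb EZ\le c_3/4$. By (5), $\Pr(\mathcal S)\le1/4$. Thus $\|\Delta\|_\Sigma\ge c_2|\delta|\sqrt{\mu_0}$ with probability at least $1/2$.

**Step 4: large budgets.** If $B>p^2/(3C_4)$, take $K=\lfloor p/3\rfloor$ and $k=\lfloor c_1K\rfloor$. Again $K\le C_4B/p$. The subspace $H_0=H\cap V^\perp$ has dimension at least $K-3k-1\ge p/8$.

For a uniform unit vector $\theta\in\mathbb R^n$, a projector $P$ of rank $j$, and $0<s<1$, one has $\Pr(\|P\theta\|^2\le sj/n)\le(es)^{j/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2). Put $t=4(B/k+1)$ and $\varepsilon=2^{-8t/p}/5$. Taking $s=8\varepsilon^2$ gives, for uniform $\theta\in V^\perp$,
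$$\Pr(\|P_{H_0}\theta\|\le\varepsilon)\le(5\varepsilon)^{p/8}=2^{-t}.$$
So Lemma 2 applies to $\Phi=t\,\mathbf 1\{\|P_{H_0}\theta\|\le\varepsilon\}$. It shows that the event $\{\zeta\ne0,\ \|P_{H_0}\zeta\|\le\varepsilon\|\zeta\|\}$ has probability at most $1/4$. On $\mathcal S$ and outside this event, (5) gives
$$\|\Delta\|_\Sigma\ge\sqrt\mu\,\|P_{H_0}\Delta\|=\sqrt\mu\,\|P_{H_0}\zeta\|\ge c_3\varepsilon|\delta|\sqrt\mu .$$
On $\mathcal A\setminus\mathcal S$ we already have $\|\Delta\|_\Sigma\ge c_2|\delta|\sqrt{\mu_0}$. Hence $\|\Delta\|_\Sigma\ge c\varepsilon|\delta|\sqrt{\mu_0}$ with probability at least $1/2$, where $\varepsilon\ge c\,2^{-CB/p^2}$.

**Step 5: conclusion.** In both cases, (4) gives
$$\mathbb E_QD_{Q\nu}(\mathcal F)\ge c\,\delta^2\mu_0\,2^{-CB/p^2}.$$
Divide by the bound (3) and use $K\le C_4B/p$. This proves (2), and with it (i).

For (ii), suppose $R(B)\le2$, and put $\tau=\max\{B,p\}/p^2$. By monotonicity and (2),
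$$\min\{p,1/(\delta^2\tau)\}\le C2^{C\tau}.$$
The left side is at least $\min\{p,1/\tau\}$. For large $p$ this forces $\tau\ge c$, and so $B=\tau p^2$. Since $p\ge\delta^{-2}$, the left side is also at least $\delta^{-2}2^{-\tau}$. Together these give $\tau\ge c\log(2/|\delta|)$. ∎

### A.6 Proof of Theorem 3 (Exact Exponent)

Constants now depend only on $\alpha$ and $\beta$. For $1\le k<p$,
$$\lambda_k\asymp p^{\beta-1}k^{-\beta},\qquad\Lambda_k:=\sum_{j\le k}\lambda_j\asymp\Big(\frac kp\Big)^{1-\beta},\qquad\sum_{j>k}\lambda_j^2\lesssim k\lambda_k^2\asymp\frac1p\Big(\frac pk\Big)^{2\beta-1}.$$
Define $\kappa$ by $B=p^\beta\kappa^{2-\beta}$, so that $p^{(1-\beta)/(2-\beta)}\le\kappa\le p$. We must show that $\bar D_{\nu_\beta}(B)\asymp p^{-1}(p/\kappa)^{2\beta-1}$.

**Lower bounds.** Choose $c_1>0$ so that $k\le c_1p$ implies $K:=12k<p$ and $\Lambda_{3k}\le\alpha^2/256$. Fix such a $k$, and a subspace $W$ with $\dim W\le3k$. Since $\mathbb E\|P_Wh\|^2\le\Lambda_{3k}$, the event $\mathcal A=\{\|P_Wh\|\le|\alpha|/8\}$ has probability at least $3/4$.

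Let $Tw=(e_j^\top w/\sqrt{\lambda_j})_{j\le K}$. Then $\|w\|_\Sigma\ge\lambda_K\|Tw\|$, and $Th$ is uniform on $\{\pm1\}^K$. The variable $X=\operatorname{dist}(Th,TW)^2$ is at most $K$ and has mean at least $K-3k=3K/4$. So $\mathbb E[X\mathbf 1_{\mathcal A}]\ge K/2$.

Apply Lemma 4(b) with $g=0$ and $\xi=h$, noting that $\operatorname{dist}_\Sigma(h,W)\le1$. This gives
$$L_k\ge L_{3k}\ge\alpha^4K\lambda_K^2/128\ge ck\lambda_k^2 .$$
For $k>c_1p$, the claimed bound on $L_k$ follows from Lemma 1.

Now take $k=\lceil C_1\kappa\rceil$. If $k>c_1p$, Lemma 1 gives the lower bound on $\bar D_{\nu_\beta}(B)$. Otherwise, the squared error term in Theorem 2, divided by $k\lambda_k^2$, is at most
$$\frac{25(B+k)}{pk^2\lambda_k}\le C\big(C_1^{\beta-2}+p^{-\beta}\big).$$
For large $C_1$ and $p$, Theorem 2 therefore gives $\bar D_{\nu_\beta}(B)\gtrsim k\lambda_k^2$.

**A family of rules.** Let $A$ be a linear map on $d^\perp$. If $\|Ah\|\le r$, choose $t\in[0,1]$ with $\|th+(1-t)Ah\|=r$, and output $\alpha d+th+(1-t)Ah$. Otherwise, output $\alpha d+rh$. Since $\Sigma d=0$, the damage is at most
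$$\|\Sigma^{1/2}(I-A)\Sigma^{1/2}\|_F^2+\Pr(\|Ah\|>r).\tag{6}$$
Let $A$ be the projector onto the top $\lfloor cp\rfloor$ eigenvectors, with $c$ small enough that $\Lambda_{\lfloor cp\rfloor}\le r^2$. Then (6) gives $D^*_{\nu_\beta}\lesssim1/p$. Lemma 1 gives the reverse bound.

**Coarse eigenvectors.** We use the standard sign estimator from one-bit compressed sensing (Plan & Vershynin, 2013). Given independent standard Gaussian vectors $g_1,\dots,g_b$ in $d^\perp$, encode a unit vector $w\in d^\perp$ by $b$ signs, and decode it as
$$\hat w=\sqrt{\pi/2}\;b^{-1}\sum_l\operatorname{sgn}(g_l^\top w)\,g_l .$$

Call a random vector $Y$ *$s$-subgaussian* if $\mathbb Ee^{u^\top Y}\le e^{s\|u\|^2/2}$ for all $u$. Each summand above is distributed as $|g^\top w|w+P_{w^\perp}g$. This is a $1$-Lipschitz function of a standard Gaussian vector, with mean $\sqrt{2/\pi}\,w$. By Gaussian concentration, $\hat w-w$ is $s$-subgaussian with $s=\pi/(2b)$.

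An $s$-subgaussian vector $Y\in\mathbb R^n$ has covariance at most $sI$. It also satisfies
$$\mathbb Ee^{\|Y\|^2/(4s)}=\mathbb E_g\mathbb E_Ye^{g^\top Y/\sqrt{2s}}\le\mathbb E_ge^{\|g\|^2/4}=2^{n/2}.\tag{7}$$

Take $k=\lfloor c\kappa\rfloor$ and $b=\lceil128p\Lambda_k/r^2\rceil$. For a small constant $c$ and large $p$, we have $k\asymp\kappa$ and
$$2kb\le B,\qquad\Lambda_k\le r^2/16,\qquad p\Lambda_k^2\ge k,\qquad ps\Lambda_k\le r^2/64 .$$
In particular, $\Lambda_k/s\ge64p\Lambda_k^2\ge64k$. For each $j\le k$, store two independent estimates $\hat e_j,\tilde e_j$ of $e_j$. Use the rule with $A=\sum_{j\le k}\hat e_j\tilde e_j^\top$.

**Bounding the damage.** The summands of $A$ are independent, with means $e_je_j^\top$. Also $\mathbb E\|\hat e_j\|_\Sigma^2\le\lambda_j+s$. Hence the first term of (6) has expectation at most
$$\sum_{j>k}\lambda_j^2+\sum_{j\le k}\big((\lambda_j+s)^2-\lambda_j^2\big)=\sum_{j>k}\lambda_j^2+2s\Lambda_k+ks^2\le\sum_{j>k}\lambda_j^2+\frac1p .$$

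For the second term, fix $h$ and let $q=(\tilde e_j^\top h)_{j\le k}$. Its mean has norm $\sqrt{\Lambda_k}$, and its centered part is $s$-subgaussian. By (7), $\|q\|\le2\sqrt{\Lambda_k}$ except with probability
$$2^{k/2}e^{-\Lambda_k/(4s)}\le e^{-p\Lambda_k^2}\le e^{-cp^{2\beta-1}}.$$
Given $q$, the vector $Ah-\sum_jq_je_j$ is $s\|q\|^2$-subgaussian. By (7), its norm is at most $2\sqrt{ps}\,\|q\|$, except with probability $2^{p/2}e^{-p}$. Outside these two exceptional events,
$$\|Ah\|\le2\sqrt{\Lambda_k}+4\sqrt{ps\Lambda_k}\le r .$$
So the second term of (6) has expectation $o(1/p)$, and the expected damage is $O(k\lambda_k^2)$.

The same bound holds for every rotation $Q\nu_\beta$, by encoding the vectors $Qe_j$. By Fubini's theorem, some fixed choice of the Gaussian vectors achieves it on average over $Q$. With these vectors fixed, the rule is determined by $2kb\le B$ signs, so it belongs to a $B$-bit method. ∎
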